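# Kernel density estimation and the price of marginalisation consistency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

West (1991) found that a Laplacian kernel estimate with window width proportional to $n^{-1/2}$ is marginalisation consistent. This paper asks how accurate a marginalisation consistent estimate can be when each observation may have its own non-random weight and non-negative kernel. For convolution kernels on $\mathbb R^d$, and for arbitrary kernels on the $d$-dimensional torus, mean integrated squared error $O\{n^{-4/(d+4)}(\log n)^\kappa\}$ is attainable at all densities with two square integrable derivatives if, and only if, $\kappa>2(d+2)/(d+4)$. The threshold comes from a sharp series test. If the estimate must also ignore the order of the observations, the best rate on the torus is that of the histogram, $n^{-2/(d+2)}$, even for trigonometric polynomials of degree one.

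*Some key words:* Conditionally identically distributed sequences; Hardy's inequality; Kernel density estimation; Marginalisation consistency; Rates of convergence

## 1. GENERAL COMMENTS

A sequence of density estimates is marginalisation consistent if drawing a new observation from the current estimate leaves that estimate unchanged on average. Bayesian predictive densities have this property. It is also the martingale condition behind conditionally identically distributed sequences (Berti, Pratelli and Rigo, 2004) and martingale posteriors (Fong, Holmes and Walker, 2023).

West (1991) considered ordinary estimates with a symmetric kernel whose characteristic function has a reciprocal expressible as a power series. He showed that only the Laplacian kernel, with window width proportional to $n^{-1/2}$, is admitted. This window is much too narrow: the mean integrated squared error has order $n^{-1/2}$, against the usual $n^{-4/5}$. Battiston and Cappello (2025, Proposition 3) showed that the recursive estimate of Wolverton and Wagner (1969) is never admitted unless it does no smoothing. They, and Hilbert et al. (2026), accordingly study kernel prediction without the martingale condition. Rules that retain it include those built from conditional distributions, reviewed by Berti et al. (2025), and the non-linear copula recursion of Hahn, Martin and Walker (2018).

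These results leave open whether poor accuracy is a consequence of the condition itself, or merely of the forms of estimate examined. The question is answered here for linear estimates with non-negative kernels. Call a rate attainable if some marginalisation consistent estimate has mean integrated squared error of at most that order at every density in the Sobolev space $H^2$. The findings are as follows.

| Kernels | Order of the data ignored | Order of the data may be used |
|---|---|---|
| Convolution, on $\mathbb R^d$ | Best rate $n^{-1/2}$ if $d=1$; no convergence if $d\ge2$ | $n^{-4/(d+4)}(\log n)^\kappa$ attainable exactly when $\kappa>2(d+2)/(d+4)$ |
| Arbitrary, on the torus | Best rate $n^{-2/(d+2)}$ | The same threshold |

Thus nearly all of the accuracy of ordinary kernel estimation can be recovered, but only by treating an exchangeable sample asymmetrically. Even then a logarithmic loss remains, with critical exponent $6/5$ in one dimension.

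Data-dependent window widths are not covered, and the joint distributions constructed are not claimed to be exchangeable. For arbitrary kernels on $\mathbb R^d$, the histogram lower bound is obtained for Hellinger and Kullback–Leibler loss; the squared error problem in that case is left open.

## 2. MARGINALISATION CONSISTENT ESTIMATES

The sample space is $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $\mathbf x_n=(x_1,\ldots,x_n)$. Throughout, an *estimate* is a sequence

$$f_n(y\mid\mathbf x_n)=\sum_{i=1}^n w_{ni}\,g_{ni}(x_i,y)\qquad(n\ge1).\tag{1}$$

The weights are non-negative constants summing to one. Each $g_{ni}$ is a fixed measurable function, and $g_{ni}(x,\cdot)$ is a probability density for every $x$. This includes the non-negative general weight function estimates of Silverman (1986, §2.9), and a fixed prior guess can be absorbed into the kernels.

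The estimate is of *convolution type* if $g_{ni}(x,y)=g_{ni}(y-x)$. It is *order-free* if it is unchanged by permutations of $\mathbf x_n$. In that case, averaging over permutations allows us to take $w_{ni}=1/n$ and $g_{ni}=g_n$.

Marginalisation consistency means that, for every $n\ge2$ and every $\mathbf x_{n-1}$,

$$f_{n-1}(\cdot\mid\mathbf x_{n-1})=\int f_n(\cdot\mid\mathbf x_n)\,f_{n-1}(x_n\mid\mathbf x_{n-1})\,dx_n.\tag{2}$$

A kernel $K$ with density $g$ acts by $pK(y)=\int p(x)g(x,y)\,dx$ and $K\phi(x)=\int g(x,y)\phi(y)\,dy$. Let $K_{ni}$ have density $g_{ni}$, and put

$$K_n=\sum_i w_{ni}K_{ni},\qquad u_n=w_{nn}.$$

Then (2) reads

$$f_{n-1}(\cdot\mid\mathbf x_{n-1})\,(I-u_nK_{nn})=\sum_{i<n}w_{ni}\,g_{ni}(x_i,\cdot).\tag{3}$$

Taking $x_1=\cdots=x_{n-1}$ gives

$$I-K_n=(I-K_{n-1})(I-u_nK_{nn}).\tag{4}$$

Let $\|\cdot\|$ be the $L^2$ norm. For a random sample from $p$, put $r_n(p)^2=E\|f_n-p\|^2$. The letters $c$ and $C$ denote positive constants that may change between appearances, and

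$$q=\frac{d+4}{d+2}.$$

**Theorem 1.** *Let $\epsilon_n>0$ be non-increasing, with*

$$\sum_n(n\epsilon_n)^{-q}<\infty.\tag{5}$$

*On either sample space there is a marginalisation consistent estimate of convolution type such that $r_n(p)\le C\epsilon_n(1+\|\Delta p\|)$ for all $n$ and all densities $p\in H^2$.*

**Proof.** Put

$$a_i=(i\epsilon_{2i})^{-1},\qquad \sigma_i=a_i^{1/(d+2)},\qquad W_n=a_1+\cdots+a_n.$$

The terms with $n/2\le i\le n$ show that $W_n\ge1/(2\epsilon_n)$. By (5),

$$\sum_i a_i\sigma_i^2=\sum_i a_i^2\sigma_i^{-d}=\sum_i a_i^q<\infty.\tag{6}$$

With $\gamma(t)=e^{-|t|^2/2}$, define for $n\ge0$

$$\psi_n(t)=\sum_{k>n}a_k\{1-\gamma(\sigma_kt)\},$$

so that $0\le\psi_n(t)\le C|t|^2$. This is the exponent of a symmetric Lévy process with Lévy measure $\sum_{k>n}a_kN(0,\sigma_k^2I)$. The value of that process at an independent exponential time of rate $W_n$ has characteristic function $W_n/D_n$, where

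$$D_n(t)=W_n+\psi_n(t)=\psi_0(t)+\sum_{i\le n}a_i\gamma(\sigma_it).$$

Let $g_{ni}$ be the convolution of this distribution with the $N(0,\sigma_i^2I)$ density, and let $w_{ni}=a_i/W_n$. On the torus, wrap these densities and restrict $t$ to $2\pi\mathbb Z^d$. The characteristic function of $f_n$ is

$$\hat f_n(t)=D_n(t)^{-1}\sum_{i\le n}a_i\gamma(\sigma_it)e^{\mathrm i t\cdot x_i}.\tag{7}$$

Averaging over $x_n$ drawn from $f_{n-1}$ gives

$$D_n^{-1}\{D_{n-1}+a_n\gamma(\sigma_nt)\}\hat f_{n-1}=\hat f_{n-1},$$

which is (2).

Under sampling from $p$, the bias has Fourier transform $-\hat p\,\psi_0/D_n$, so its norm is at most $C\|\Delta p\|/W_n$. The $\sigma_i$ are bounded, so $\|g_{ni}\|^2\le C\sigma_i^{-d}$ on either space. By (6), the integrated variance is at most $C/W_n^2$. $\diamond$

Estimate (7) is a weighted Wolverton–Wagner estimate followed by one further convolution, which anticipates the smoothing of all future observations. Dividing a Fourier transform by a non-random factor to obtain a martingale is a familiar device, used for ordinary kernel estimates by Hilbert et al. (2026, §2.3). Here the result of the division is again a characteristic function.

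Below two derivatives the construction loses nothing in rate. For $p\in H^\nu$ with $0<\nu<2$, choose $\alpha\in(\nu,2)$ and take $\sigma_i=i^{-1/(2\nu+d)}$ and $a_i=\sigma_i^{-\alpha}/i$. Then $\sum a_i\sigma_i^2<\infty$, $W_n\asymp\sigma_n^{-\alpha}$ and $\psi_0(t)\le C|t|^\alpha$. Since also $\psi_0\le D_n$, we have $\psi_0/D_n\le C|\sigma_nt|^\nu$. The integrated variance is $O(n^{-1}\sigma_n^{-d})$, so $r_n(p)^2=O(n^{-2\nu/(2\nu+d)})$, the usual minimax rate.

## 3. CONVOLUTION KERNELS

The necessity of (5), here and in the next section, rests on the following inequality.

**Lemma.** *Let $a_i\ge0$, $W_n=a_1+\cdots+a_n$ and $W_m=1$. Suppose that, for $m\le n\le T$, numbers $s_{ni}>0$ and $r_n\in(0,\infty]$ satisfy*

$$\sum_{i\le n}a_is_{ni}\le B,\qquad 1+\sum_{i\le n:\ s_{ni}\le s_0}a_i^2s_{ni}^{-d/2}\le B(W_nr_n)^2,\tag{8}$$

*where $B,s_0>0$. Then $\sum_{n=m}^T(nr_n)^{-q}$ has a bound depending only on $B$, $s_0$, $m$ and $d$.*

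**Proof.** The indices with $s_{ni}>s_0$ have $\sum a_i\le B/s_0$, and hence $\sum a_i^q\le(B/s_0)^q$. For the others, apply Hölder's inequality to

$$a_i^q=(a_is_{ni})^{d/(d+2)}\,(a_i^2s_{ni}^{-d/2})^{2/(d+2)}.$$

As $W_nr_n\ge B^{-1/2}$, this gives $\sum_{i\le n}a_i^q\le C(W_nr_n)^{4/(d+2)}$.

Put $Z_n=\sum_{k\le n}(W_k/k)^q$. Hardy's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 326) states that $Z_n\le\{q/(q-1)\}^q\sum_{i\le n}a_i^q$. Therefore $Z_n^{1+d/4}\le C(W_nr_n)^q$, or

$$(nr_n)^{-q}\le C\,(Z_n-Z_{n-1})\,Z_n^{-1-d/4}.$$

By comparison with an integral, the sum is at most $C(1+4/d)Z_m^{-d/4}$. Finally, $Z_m\ge m^{-q}$. $\diamond$

**Theorem 2.** *Let an estimate of convolution type on $\mathbb R^d$ be marginalisation consistent. Then, for every square integrable density $p$,*

$$\sum_n\{nr_n(p)\}^{-q}<\infty.$$

*If the estimate is also order-free, then $r_n(p)^2\ge cn^{d/2-1}$ for all large $n$, with $c>0$ depending on $p$ and the estimate.*

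**Proof.** Let $\gamma_{ni}$ be the characteristic function of $g_{ni}$, and take Fourier transforms in (3). For $t\ne0$, the functions $e^{\mathrm it\cdot x_i}$ of $\mathbf x_{n-1}$ are linearly independent. Hence

$$w_{ni}\gamma_{ni}=w_{n-1,i}\gamma_{n-1,i}(1-u_n\gamma_{nn})\qquad(i<n),\tag{9}$$

and by continuity this holds at $t=0$ too. If $u_n=1$ for some $n\ge2$, then $\gamma_{nn}=1$ near zero, which is impossible for a density. Setting $t=0$ therefore shows that $w_{ni}=a_i/W_n$, where

$$W_n=\prod_{k=2}^n(1-u_k)^{-1},\qquad a_i=u_iW_i,\qquad a_1=W_1=1.$$

Let $P_n=\prod_{k=2}^n\{(1-u_k\gamma_{kk})/(1-u_k)\}$, so that $|P_n|\ge1$. Iterating (9) and (4),

$$\gamma_{n1}=\gamma_{11}P_n,\qquad \sum_{i\le n}a_i(1-\gamma_{ni})=(1-\gamma_{11})P_n.\tag{10}$$

Choose a ball about zero on which $|1-\gamma_{11}|\le1/2$. There $|P_n|\le2$, so the sum in (10) has modulus at most one. The average of $1-\cos(t\cdot x)$ over this ball is at least $c\min(1,|x|^2)$. Thus

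$$\sum_{i\le n}a_is_{ni}\le C,\qquad\text{where }\ s_{ni}=\int\min(1,|x|^2)\,g_{ni}(x)\,dx.\tag{11}$$

The integrated variance of $f_n$ is $W_n^{-2}\sum a_i^2v_{ni}$, where

$$v_{ni}=\|g_{ni}\|^2-\|g_{ni}*p\|^2=(2\pi)^{-d}\int|\gamma_{ni}|^2(1-|\hat p|^2)\,dt.$$

By (10), $v_{n1}\ge v_{11}>0$, so $W_nr_n(p)\ge c$.

If $s_{ni}<1/2$, at least half the mass of $g_{ni}$ lies in $|x|^2\le2s_{ni}$. The Cauchy–Schwarz inequality then gives $\|g_{ni}\|^2\ge cs_{ni}^{-d/2}$. Since $\|g_{ni}*p\|\le\|p\|$, there is an $s_0>0$ such that $v_{ni}\ge cs_{ni}^{-d/2}$ whenever $s_{ni}\le s_0$. So (8) holds with $m=1$ for every $T$, and the series converges.

In the order-free case we may take $a_i=1$ and $g_{ni}=g_n$. Then (11) gives $s_{ni}\le C/n$, and the integrated variance is eventually at least $cn^{d/2-1}$. $\diamond$

The sequence $\epsilon_n=n^{-2/(d+4)}(\log n)^{\kappa/2}$ is eventually decreasing, and satisfies (5) exactly when $\kappa>2/q$. This gives the threshold in the first row of the table. It also follows that West's estimate has the best possible rate among order-free convolution estimates on the line. For $d\ge2$, no marginalisation consistent estimate of that kind converges in mean integrated squared error at any square integrable density.

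## 4. ARBITRARY KERNELS

When kernels vary with location they need not commute, and (10) is unavailable. Its place is taken by a measure of spread based on the trigonometric test functions of Korovkin (1960). In this section and the next the sample space is $\mathbb T^d$, and $c$ and $C$ depend only on $d$.

Let $\phi$ range over the $2d$ functions $\cos2\pi x^{(j)}$ and $\sin2\pi x^{(j)}$, where $x^{(j)}$ is the $j$th coordinate. The *test densities* are $1$ and the functions $1+\phi/2$. Let $r_n$ be the largest of their $2d+1$ values of $r_n(p)$. Put

$$\rho(x,y)=\tfrac12\sum_\phi\{\phi(x)-\phi(y)\}^2=d-\sum_\phi\phi(x)\phi(y).$$

This lies in $[0,2d]$ and is comparable to the squared distance on the torus. The spread of a non-negative kernel $K$ with density $g$ is $s(K)=\iint\rho g$. Write

$$s_{ni}=s(K_{ni}),\qquad S_n=s(K_n)=\sum_iw_{ni}s_{ni}.$$

For a probability kernel, direct calculation and Jensen's inequality give

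$$s(K)=\sum_\phi\int\phi\,(I-K)\phi,\qquad \sum_\phi\|\phi-K\phi\|^2\le2s(K).\tag{12}$$

Write $I-u_nK_{nn}=(1-u_n)I+u_n(I-K_{nn})$ in (4). For a marginalisation consistent estimate this yields

$$S_n-(1-u_n)S_{n-1}=u_n\sum_\phi\int(\phi-\phi K_{n-1})(\phi-K_{nn}\phi).\tag{13}$$

Now $\phi-\phi K_n$ is twice the difference between the biases at two test densities, so its norm is at most $4r_n$. Hence

$$S_n\le Cr_n,\qquad |S_n-(1-u_n)S_{n-1}|\le Cu_nr_{n-1}s_{nn}^{1/2}.\tag{14}$$

Small spread also forces large variance. For a probability kernel $K$ with density $g$, let $V=\{(x,y):\rho(x,y)\le4s(K)\}$. All sections of $V$ have the same measure $\lambda$. There is an $s_0>0$, depending only on $d$, such that $s(K)\le s_0$ implies

$$\iint_Vg\ge\tfrac34,\qquad \lambda\le Cs(K)^{d/2},\qquad\lambda\le\tfrac14.\tag{15}$$

Then $\iint_V\{g(x,y)-1K(y)\}\,dx\,dy\ge1/2$, and the Cauchy–Schwarz inequality gives $\iint(g-1K)^2\ge1/(4\lambda)$. The integrated variance under uniform sampling therefore shows that

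$$r_n^2\ge c\sum_{i:\ s_{ni}\le s_0}w_{ni}^2s_{ni}^{-d/2}.\tag{16}$$

**Theorem 3.** *Let an estimate (1) on $\mathbb T^d$ be marginalisation consistent, and suppose that $r_n=O(n^{-\beta})$ for every $\beta<2/(d+4)$. Then*

$$\sum_n(nr_n)^{-q}<\infty.$$

**Proof.** Put $\delta=1/\{11(d+4)\}$ and $\beta=21\delta=2/(d+4)-\delta$, so that $r_n\le n^{-\beta}$ for large $n$. An estimate may have several representations (1), but $r_n$ is the same in all of them. So are $K_n$ and $S_n$, because $K_n$ has density $f_n(y\mid x,\ldots,x)$.

*Step 1: preliminary bounds.* By (14), $2S_n\le s_0$ for large $n$. The indices with $s_{ni}\le2S_n$ carry at least half the weight, so (16) gives $r_n^2\ge cn^{-1}S_n^{-d/2}$. Consequently

$$S_n\ge cn^{-2(1-2\beta)/d}\ge cn^{-\beta-5\delta}.\tag{17}$$

Also $u_n\le Cr_n$. This follows from (16) if $s_{nn}\le s_0$, and from $u_n\le S_n/s_0$ otherwise. Choose $m\ge2$ so that these bounds, and $u_n\le1/2$, hold for all $n\ge m$ in every representation. Two further conditions on $m$, depending only on $d$, appear in Step 4.

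*Step 2: choice of representation.* Fix $T$ equal to $m$ times a power of two, and write $G_{ni}=w_{ni}K_{ni}$. Given a representation of $f_n$ with $n>m$, equation (3) shows that the non-negative kernels $G_{ni}\sum_{l\ge0}G_{nn}^l$, for $i<n$, represent $f_{n-1}$. Adopt these representations successively, starting from $f_T$. Then

$$G_{n-1,i}=G_{ni}+u_nG_{n-1,i}K_{nn}\qquad(i<n,\ m<n\le T).\tag{18}$$

Comparing masses gives $w_{ni}=(1-u_n)w_{n-1,i}$. Thus $w_{ni}=a_i/W_n$ for $m\le n\le T$, where the $a_i$ do not depend on $n$ and

$$W_n=\sum_{i\le n}a_i=\prod_{m<k\le n}(1-u_k)^{-1}.$$

*Step 3: new kernels have small spread on average.* Let $m\le N\le T/2$, and put $U=\sum_{N<k\le2N}u_k$ and $\tau=N^{-\beta/2}$. We show that

$$\sum_{N<k\le2N}u_ks_{kk}\le C\tau(1+U).\tag{19}$$

Divide $(N,2N]$ into consecutive blocks, closing a block as soon as its sum of $u_k$ reaches $\tau$. There are at most $1+U/\tau$ blocks. For a block $(l,l']$, put $M_k=\sum_{i\le l}G_{ki}$ for $l\le k\le l'$. By (18),

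$$M_l=K_l,\qquad M_{k-1}-M_k=u_kM_{k-1}K_{kk}.$$

It follows that

$$M_{k-1}\le K_l,\qquad \sum_{l<k\le l'}u_k\,s(M_{k-1}K_{kk})\le S_l.\tag{20}$$

For $k$ in the block, the mass of $M_{k-1}$ is $\prod_{l<j<k}(1-u_j)\ge1-\tau$. Hence

$$\int|1-1M_{k-1}|\le\int|1-1K_l|+\tau\le r_l+\tau.$$

Integrate the inequality $\rho(y,z)\le2\rho(x,y)+2\rho(x,z)$ against $dx\,M_{k-1}(x,dy)K_{kk}(y,dz)$. On the left, replacing the marginal density $1M_{k-1}$ of $y$ by $1$ changes the integral by at most $2d(r_l+\tau)$. Therefore

$$s_{kk}\le2S_l+2s(M_{k-1}K_{kk})+2d(r_l+\tau).$$

Multiply by $u_k$, sum over the block, and use (20) together with $S_l\le Cr_l\le C\tau^2$. The block contributes at most $C(\tau^2+\tau\sum_{l<k\le l'}u_k)$. Summing over blocks proves (19).

*Step 4: $W_nS_n$ is nearly constant.* Define $\eta_k$ by $S_k=(1-u_k)(1+\eta_k)S_{k-1}$. By (14) and (17), $|\eta_k|\le Ck^{5\delta}u_ks_{kk}^{1/2}$. The Cauchy–Schwarz inequality and (19) give

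$$\sum_{N<k\le2N}|\eta_k|\le CN^{5\delta-\beta/4}(1+U)=CN^{-\delta/4}(1+U).\tag{21}$$

Take $m$ large enough that $Cm^{-\delta/4}\le1/2$ here. Then $S_{2N}/S_N\le e^{(1-U)/2}$. Since $S_N\le2d$, (17) forces $U\le C\log N$. Insert this in (21) and sum over $N=m,2m,\ldots,T/2$. For $m$ sufficiently large, independently of $T$, we obtain $\sum_{m<k\le T}|\eta_k|\le1/2$. Thus

$$\tfrac12S_m\le W_nS_n=S_m\prod_{m<k\le n}(1+\eta_k)\le2S_m\qquad(m\le n\le T).$$

The upper bound says that $\sum_{i\le n}a_is_{ni}\le2S_m$. The lower bound and (14) give $W_nr_n\ge cS_m>0$. With (16), these establish (8) for a constant $B$ independent of $T$. Apply the Lemma and let $T\to\infty$. $\diamond$

Any estimate with $r_n^2=O\{n^{-4/(d+4)}(\log n)^\kappa\}$ satisfies the growth hypothesis, so marginalisation consistency again requires $\kappa>2(d+2)/(d+4)$. More generally, let $\epsilon_n$ be non-increasing and regularly varying. If (5) fails, the index of $\epsilon_n$ is at most $-2/(d+4)$, and Theorem 3 excludes $r_n=O(\epsilon_n)$. With Theorem 1, this shows that the rate $\epsilon_n^2$ is attainable on the torus if, and only if, (5) holds.

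## 5. ORDER-FREE ESTIMATES

Dependence on location does not alter the series test. For order-free estimates it does permit a better rate than West's, but only that of the histogram. Let $h_n^2$ be the largest value, over the test densities $p$, of the Hellinger risk $E\|f_n^{1/2}-p^{1/2}\|^2$. These densities are at least $1/2$, so $h_n^2\le2r_n^2$.

**Theorem 4.** *(a) Every order-free, marginalisation consistent estimate (1) on $\mathbb T^d$ satisfies*

$$\limsup_{n\to\infty}\ n^{2/(d+2)}h_n^2\ge c,$$

*where $c>0$ depends only on $d$. The same therefore holds for $r_n^2$.*

*(b) There is an order-free, marginalisation consistent estimate on $\mathbb T^d$ such that, for all $n$ and all densities $p\in H^1$,*

$$r_n(p)^2\le Cn^{-2/(d+2)}(1+\|\nabla p\|^2).$$

**Proof.** (a) Take $u_n=1/n$ and $K_{ni}=K_n$. We first bound the spread in terms of the risk. For a test density $p$, let $\zeta=(pK_{n-1})^{1/2}-p^{1/2}$. Convexity gives $\|\zeta\|\le h_{n-1}$, and $|pK_{n-1}-p|\le3|\zeta|+\zeta^2$ pointwise. Since $|\phi-K_n\phi|\le2$, equations (12) and (13) imply

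$$nS_n-(n-1)S_{n-1}\le C(h_{n-1}S_n^{1/2}+h_{n-1}^2)\le\tfrac14S_n+C_1h_{n-1}^2,\tag{22}$$

with $C_1$ depending only on $d$.

Put $b=2/(d+2)\le2/3$, and suppose that $h_{n-1}^2\le Ln^{-b}$ for some $L>0$ and all large $n$. Let $z_n=n^bS_n$. The weighted arithmetic–geometric mean inequality gives $(n-1)^{1-b}n^b\le n-1+b\le n-1/3$. So (22) yields, for large $n$,

$$(n-\tfrac14)(z_n-12C_1L)\le(n-\tfrac13)(z_{n-1}-12C_1L).$$

The product of the ratios $(n-\frac13)/(n-\frac14)$ tends to zero. Hence

$$S_n\le13C_1Ln^{-b}\qquad\text{for all large }n.\tag{23}$$

Next we bound the risk in terms of the spread. Sample from the uniform density, and take $V$ and $\lambda$ as in (15) for $K=K_n$. Let $l$ be a mode of the binomial distribution with parameters $n-1$ and $\lambda$, and let $\omega$ be its probability. By Chebyshev's inequality, $\omega\ge c(1+n\lambda)^{-1/2}$.

Let $A$ be the random set of points $y$ for which more than $l$ of the pairs $(x_i,y)$ lie in $V$. Then

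$$\Pr(y\in A\mid x_i=x)=\omega_0+\omega\,1_V(x,y),$$

where $\omega_0$ is the probability that the binomial variable exceeds $l$. Consequently

$$E\int_A(f_n-1)=\omega\Big(\iint_Vg_n-\lambda\Big)\ge\frac\omega2.$$

Since $\int|f_n-1|\le2\|f_n^{1/2}-1\|$, it follows that $h_n^2\ge c/(1+nS_n^{d/2})$. Using (23) and $1-bd/2=b$, we find that for all large $n$

$$Ln^{-b}\ge\frac{c}{1+CL^{d/2}n^b}.$$

Letting $n\to\infty$ gives $L^{1+d/2}\ge c$, which proves (a).

(b) For $j\ge0$, let $H_j(x,\cdot)$ be the uniform distribution on the dyadic cube of side $2^{-j}$ containing $x$. Define

$$\theta_{nj}=\frac{n}{n-1+2^{j(d+2)}},\qquad K_n=\sum_{j\ge0}(\theta_{nj}-\theta_{n,j+1})H_j,$$

and use $K_n$, with weight $1/n$, for every observation. This is a mixture of histograms in which the level is at least $j$ with probability $\theta_{nj}$.

Because $H_jH_l=H_{\min(j,l)}$, the product $K_{n-1}K_n$ is a mixture of the same kind, with tail probabilities $\theta_{n-1,j}\theta_{nj}$. Direct calculation gives

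$$n\theta_{n-1,j}=(n-1)\theta_{nj}+\theta_{n-1,j}\theta_{nj}.$$

Therefore $nK_{n-1}=(n-1)K_n+K_{n-1}K_n$, and (3) holds.

Poincaré's inequality on each cube gives $\|pH_j-p\|\le C2^{-j}\|\nabla p\|$. The weight of level $j$ is at most $1-\theta_{n,j+1}$, so

$$\|pK_n-p\|\le C\|\nabla p\|\sum_j\min(1,2^{j(d+2)}/n)\,2^{-j}\le Cn^{-1/(d+2)}\|\nabla p\|.$$

The weight is also at most $\theta_{nj}$, so for every $x$

$$\|g_n(x,\cdot)\|\le\sum_j\min(1,n2^{-j(d+2)})\,2^{jd/2}\le Cn^{d/(2d+4)}.$$

The integrated variance is at most $n^{-1}\sup_x\|g_n(x,\cdot)\|^2\le Cn^{-2/(d+2)}$, and (b) follows. $\diamond$

The estimate in (b) shrinks Haar coefficients by factors of the form $n/(n+\text{constant})$, in the manner of the linear smoothing of Whittle (1958). It may be viewed as a linear counterpart of the Pólya tree predictive density (Lavine, 1992).

Hellinger loss, the form (1) and condition (2) are all preserved by smooth one-to-one changes of variable. Applying the normal distribution function to each coordinate therefore transfers the Hellinger bound in (a) to $\mathbb R^d$, with $2d+1$ infinitely differentiable test densities having normal tails. The bound holds also for Kullback–Leibler risk, which dominates Hellinger risk.

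Finally, non-negativity cannot be dropped. The signed kernels on $\mathbb T^d$ with Fourier coefficients $n/(n+|t|^{2k})$, where $2k>d$, give order-free estimates satisfying (2). At the test densities their bias is $O(n^{-1})$ and their integrated variance is $O(n^{-1+d/(2k)})$, so for large $k$ they beat the rates in Theorems 3 and 4. For $k>1$ these are the periodic versions of the formal solutions that West rejected because they are not characteristic functions.
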